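# The End-to-End Price of Secure Aggregation in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a $d$-dimensional model can be learned from $n$ clients when the server sees only secure sums, training satisfies $\frac12\varepsilon^2$-concentrated differential privacy, and each client uploads $b$ bits *over the whole training run*. For Lipschitz convex losses, we show that the optimal excess population risk is
$$\tilde\Theta\left(\min\left\{1,\ \sqrt{\frac{d}{\min(b,d)}}\left(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\right)\right\}\right)$$
whenever $\varepsilon\le1$ and $\min(b,d)\ge\tilde\Omega(1/\varepsilon^2)$. In particular, $\tilde\Theta(d)$ bits per client are necessary and sufficient to reach the optimal central error $\gamma$. Training a possibly nonsmooth model therefore costs a client about as much as estimating one mean. Repeating an optimal one-round scheme costs $\tilde O(d/\gamma^2)$ bits, or $\tilde O(d/\gamma)$ with acceleration.

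The upper bound uses a primal–dual method in which every client's dual variable moves only a polylogarithmic amount at every time scale. The lower bound allows any number of rounds and adaptively chosen, overlapping cohorts. It rests on a general fact: private secure sums convey at most $\tilde O(n\varepsilon\sqrt b)$ bits about the data. A trusted server needs only $O(n\varepsilon^2)$ bits per client, so secure aggregation has a polynomial price when $d$ is polynomially larger than $n\varepsilon^2$.

## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with its clients. Secure aggregation (SecAgg) [7] shows the server only sums of client messages. If the clients also add noise, these sums can be made differentially private (DP) without a trusted curator [1, 18]. The cost is communication, since every participant must upload a message as long as the sum itself.

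Chen, Choquette-Choo, Kairouz and Suresh [12] determined this cost for one round of mean estimation. With a single sum, $\tilde\Theta(\min(n^2\varepsilon^2,d))$ bits per client are needed and suffice for an unbiased estimate with central accuracy.

Learning takes many adaptive rounds, and an optimal round need not give an optimal run. Using the scheme of [12] for $R$ rounds costs $\tilde O(\min(n^2\varepsilon^2,Rd))$ bits per client, which can be many times the size of the model. The lower bound of [12] does not settle the matter either. It counts the bits in one sum, whereas a training protocol can request many sums from different subsets of clients. This leaves the following question.

> How much must each client upload, in total, for private learning with SecAgg to match a trusted server? What is the best accuracy with a smaller budget?

We answer both parts for Lipschitz convex losses, up to logarithmic factors. Write
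$$\gamma=\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}$$
for the optimal error under central DP. We prove that the optimal error with $b\le d$ bits per client is $\gamma\sqrt{d/b}$ (Theorems 5.3 and 5.5). The table compares this with what earlier techniques give for nonsmooth losses.

| Method | Total bits per client | Excess risk |
|---|---|---|
| Scheme of [12] inside gradient descent | $d/\gamma^2$ | $\gamma$ |
| The same, with smoothing and acceleration | $d/\gamma$ | $\gamma$ |
| One vector sum per client [14] | $d$ | $n^{-1/2}+(\sqrt d/n\varepsilon)^{2/3}$ |
| **This paper** | $d$ | $\gamma$ |
| **This paper, upper and lower bound** | $b\le d$ | $\gamma\sqrt{d/b}$ |

Under SecAgg, then, the costs of privacy and compression multiply. With a trusted server, compression down to $O(n\varepsilon^2)$ bits is free (Section 6).

Our protocol lets each client report only a few coordinates in each round. Ordinarily this inflates the privacy noise, because the server knows who reported which coordinate. We offset the inflation by aggregating *changes* in dual variables at all dyadic time scales. Gradients of nonsmooth losses can jump at every step, so the main task is to design dual variables that provably change little, for every client, without slowing convergence.

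**Organization.** Section 2 reviews related work, Section 3 collects tools, and Section 4 defines the model. Section 5 presents the protocol and the matching lower bound. Section 6 compares with a trusted server, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

**SecAgg and distributed DP.** Discrete noise mechanisms for modular sums were developed in [1, 18]. The closest work to ours is [12], whose question and bit accounting we extend to the whole run. With a trusted server or shuffler, mean estimation needs far fewer bits [13, 20]. General functions can be computed from secure sums [6], but that feasibility result does not give communication near the model size.

**Private convex optimization.** The central rate is due to Bassily et al. [4]. Cheu et al. [14] and Lowy and Razaviyayn [21] attain it in the shuffle model by repeatedly summing full gradients. For smooth losses, it is attained centrally in a single pass [15, 16]. Salgia et al. [22] use cutting planes, with $\tilde O(d^2)$ bits per client, in a model where clients hold many samples and privatize their own messages.

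**Techniques we build on.** Our iteration starts from the primal–dual method of Chambolle and Pock [11]. Estimating gradient differences on a tree is known for smooth private optimization [2]. We also use random rotations [23], individual privacy filters [17] and localization [16]. The lower bound refines the packing argument of Bun and Steinke [9], and its non-private term follows Barnes, Han and Özgür [3]. To our knowledge, the multiscale damping with client-specific weights and the information bound of Theorem 5.4 are new.

## 3 Preliminaries

Throughout, $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, $0<\varepsilon\le1$, and $L=\ln(10nd/\varepsilon)$. Information and divergences are in nats. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithmic factors.

### 3.1 Differential privacy

**Definition 3.1 ([9]).** A mechanism $\mathcal M$ is $\frac12\varepsilon^2$-concentrated DP (CDP) if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\alpha\varepsilon^2/2$ for all $\alpha>1$ and all datasets $D,D'$ differing in one client's data. Here $D_\alpha$ is the Rényi divergence.

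By group privacy [9], datasets differing in $N$ clients give outputs with KL divergence at most $N^2\varepsilon^2/2$. We need two further standard facts.

**Lemma 3.2.** *Let $P,P'$ be probability distributions.*

*(a) Suppose $D_\alpha(P\|P')\le\alpha\varepsilon^2/2$ for all $\alpha>1$. If $P(E)=e^{-u}$, then $\ln\frac1{P'(E)}\le u+\varepsilon\sqrt{2u}+\varepsilon^2/2$.*

*(b) Suppose $P,P'$ are laws of a finite sequence, with conditional laws $P_t,P'_t$. If $\sum_tD_\alpha(P_t\|P'_t)\le c$ along every history, then $D_\alpha(P\|P')\le c$.*

### 3.2 Distributed discrete Gaussian noise

The discrete Gaussian $\mathcal N_{\mathbb Z}(0,s^2)$ has mean zero and variance at most $s^2$ [10].

**Lemma 3.3 ([18]).** *Let $Z$ be a sum of $k$ independent $\mathcal N_{\mathbb Z}(0,s^2)$ variables, with $s\ge1$. For every integer $h$ and every $\alpha>1$,*
$$D_\alpha(Z+h\,\|\,Z)\le\frac\alpha2\left(\frac{|h|}{s\sqrt k}+10k\,e^{-\pi^2s^2}\right)^2.$$

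### 3.3 Multiscale proximal steps

Let $T=2^H$ with $H\ge1$, and put $K=4(H+1)$. For $0\le\ell\le H$, split $\{1,\dots,T\}$ into consecutive *windows of level $\ell$*, each of length $2^\ell$.

Consider a sequence $z_1,\dots,z_T\in\mathbb B$, with $z_0=0$. Its *anchor* $z_t^{[\ell]}$ is the average of $z$ over the level-$\ell$ window just before the one containing $t$. In the first window the anchor is $0$. Thus $z_t^{[0]}=z_{t-1}$ and $z_t^{[H]}=0$. The *movement* at time $t$ is
$$m_t(z)=\sum_{\ell=0}^H2^{-\ell}\|z_t-z_t^{[\ell]}\|^2\le8 .$$
For a continuous convex function $h$ and a weight $w>0$, define
$$\mathsf{Step}_t(z;h,w)=\arg\min_{v\in\mathbb B}\left\{h(v)+\frac w2\sum_{\ell=0}^H2^{-\ell}\|v-z_t^{[\ell]}\|^2\right\}.$$
This is a single proximal computation, and it depends only on $z_1,\dots,z_{t-1}$.

**Lemma 3.4.** *Let $z_t=\mathsf{Step}_t(z;h_t,w_t)$ with $0<w_1\le\dots\le w_T$. For every $u\in\mathbb B$,*
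$$\sum_{t=1}^T\big(h_t(z_t)-h_t(u)\big)\le Kw_T-\frac12\sum_{t=1}^Tw_t\,m_t(z).$$

## 4 Problem Formulation

**The learning task.** Client $i$ holds a convex, 1-Lipschitz loss $f_i:\mathbb B\to\mathbb R$. The losses are drawn independently from an unknown distribution with mean $F$. The server outputs $\hat x\in\mathbb B$, and its *excess risk* is $\mathbb EF(\hat x)-\min_{\mathbb B}F$.

**SecAgg protocols.** A protocol makes a bounded but otherwise arbitrary number of *calls*. For each call, the server uses its coins and the earlier sums to choose an *instruction*, consisting of:

- a cohort $C\subseteq[n]$;
- a nontrivial finite abelian group $G$;
- for each $i\in C$, a randomized encoder from losses to $G$.

The server receives the sum of the encodings, and each member of $C$ is charged $\log_2|G|$ bits. As in [12], broadcasts and cryptographic setup are not charged. The *budget* $b$ bounds each client's total charge.

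Encoders use fresh private coins in every call. They may depend on all earlier instructions, so clients can keep any state determined by their data and those instructions.

**Privacy.** Clients see instructions but never see sums, so they cannot check how the server arrived at an instruction. Call a server *admissible* if it follows the protocol's rule for producing instructions, but may feed that rule any coins and any claimed sums, chosen adaptively.

**Definition 4.1.** A protocol is *$\varepsilon$-private* if the view of every admissible server is $\frac12\varepsilon^2$-CDP.

**Remark 4.2.** Any protocol whose privacy is proved by composing per-call CDP guarantees satisfies this definition. That includes the training protocols of [12, 18], as well as adaptive and client-specific budgets [17]. The fresh-coins condition keeps the question about aggregation. Clients with persistent secret randomness could agree on keys and emulate a trusted server by general secure computation, as in [5].

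## 5 Communication Cost of Learning with SecAgg

**Why splitting the coordinates is not enough.** Suppose that $W$ vector means are computed, and each client reports only $d/W$ coordinates of each. Its total upload is then $d$ numbers. However, each coordinate is averaged over only $n/W$ clients, and the privacy noise grows by a factor $\sqrt W$ compared with full reports. This loss disappears if the squared norms of each client's $W$ vectors sum to $\tilde O(1)$ instead of $W$. The next algorithm has that property at every time scale.

**A primal–dual method with little movement.** Consider $n_0$ clients and a public, continuous convex regularizer $\psi$. We minimize
$$\hat F=\frac1{n_0}\sum_if_i+\psi$$
over $\mathbb B$. Let $f_i^*(y)=\max_{x\in\mathbb B}\{\langle x,y\rangle-f_i(x)\}$. From now on, $I$ ranges over all windows of level less than $H$.

> **Algorithm 1: Multiscale primal–dual method**
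>
> Set $x_0=0$ and $y_{i,0}=0$. For $t=1,\dots,T$:
>
> 1. For each window $I$ that starts at $t$, with $\ell$ its level, client $i$ forms $\Delta_{i,I}=y_{i,t}^{[\ell]}-y_{i,t}^{[\ell+1]}$. The server obtains an estimate $\hat\Delta_I$ of $\frac1{n_0}\sum_i\Delta_{i,I}$.
> 2. The server sets $g_t=\sum_{I\ni t}\hat\Delta_I$ and broadcasts $x_t=\mathsf{Step}_t\big(x;\langle g_t,\cdot\rangle+\psi,\,4\big)$.
> 3. Client $i$ sets $w_{i,t}=\exp\big(\frac1{16K}\sum_{s<t}m_s(y_i)\big)$ and computes
> $$y_{i,t}=\mathsf{Step}_t\big(y_i;\ f_i^*-\langle2x_t-x_{t-1},\cdot\rangle,\ w_{i,t}\big).$$
>
> Return $\bar x=\frac1T\sum_tx_t$.

The differences telescope to $\sum_{I\ni t}\Delta_{i,I}=y_{i,t-1}$, so $g_t$ estimates the mean dual variable. A client that has moved a lot raises its own weight and slows down. This gives a deterministic bound for each client.

**Lemma 5.1 (Movement).** *For every loss $f_i$ and every sequence of broadcasts in $\mathbb B$,*
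$$\sum_I\|\Delta_{i,I}\|^2\le24K^2.$$

The damping costs only a logarithmic factor in the convergence rate. Let $x^*$ minimize $\hat F$, and let
$$\xi_I=\hat\Delta_I-\frac1{n_0}\sum_i\Delta_{i,I}.$$
For a window $I$ of level $\ell$, let $x_I$ be the common value of $x_t^{[\ell]}$ for $t\in I$.

**Lemma 5.2 (Convergence).** *For every realization of the estimates,*
$$T\big(\hat F(\bar x)-\hat F(x^*)\big)\le7K+\frac14\sum_I|I|^2\|\xi_I\|^2-\sum_I|I|\,\langle\xi_I,x_I-x^*\rangle .$$

The anchor $x_I$ is fixed before $I$ begins. The last sum therefore has mean zero when the estimates are conditionally unbiased.

**Aggregating the differences.** Let $C_1,C_2,C_3$ be sufficiently large constants, chosen in that order. Set
$$A=C_1L^2,\qquad Q=\lceil e^{3L}\rceil,\qquad q=\lceil e^{C_2L}\rceil,\qquad\beta=\min\left\{d,\frac b{C_3L^2}\right\}.$$
Here $\beta$ is roughly the number of scalars that a client reports per level. Define
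$$r=\frac d{n_0\varepsilon\sqrt\beta}+\sqrt{\frac d{n_0\beta}},$$
and let $T$ be the largest power of two with $T\le1/(r\sqrt A)$. The cohort size and noise variance at level $\ell$ are
$$k_\ell=\left\lceil\frac{n_0\beta2^\ell}{dT}\right\rceil,\qquad\sigma_\ell^2=\frac A{d\varepsilon^2}\left(1+\frac{\beta2^\ell}T\right).$$

> **Algorithm 2: Aggregation for a window $I$ of level $\ell$**
>
> The server broadcasts a fresh, uniformly random orthogonal matrix $U$. For $j=1,\dots,d$:
>
> 1. The server draws a fresh uniform cohort of size $k_\ell$.
> 2. Each member computes $v=(U\Delta_{i,I})_j$. It keeps the total of $v^2/\sigma_\ell^2$ over all its reports in the run. If this report would raise the total above $\varepsilon^2/9$, it replaces $v$ by $0$.
> 3. Each member rounds $Qv$ to an adjacent integer without bias, adds $\mathcal N_{\mathbb Z}(0,Q^2\sigma_\ell^2/k_\ell)$, and submits the result modulo $q$.
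> 4. The server takes the representative of the sum in $(-q/2,q/2]$ and divides it by $Qk_\ell$ to get $a_j$.
>
> Return $\hat\Delta_I=U^\top a$. If a call would take any client above $4\beta H+4L$ calls, the server instead stops the run and outputs $0$.

**The full protocol.** Form $J=\lceil\log_2(2n)\rceil$ disjoint groups of $n_0=\lfloor n/J\rfloor$ clients. If $r\sqrt A>1/2$, output $0$. Otherwise put $\eta=8K/T$ and $z_0=0$. For $j=1,\dots,J$, run Algorithms 1 and 2 on group $j$ with
$$\psi(x)=\frac{\lambda_j}2\|x-z_{j-1}\|^2,\qquad\lambda_j=2^j\eta,$$
and call the result $z_j$. Output $z_J$.

**Theorem 5.3 (Upper bound).** *Suppose $d\ge1/\varepsilon^2$ and $b\ge C_3L^2/\varepsilon^2$. Then:*

- *the protocol is $\varepsilon$-private;*
- *every client uploads at most $b$ bits in every execution;*
- *for every distribution of losses, the excess risk is*
$$O\left(L^5\sqrt{\frac d{\min(b,d)}}\left(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\right)\right).$$

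**Lower bounds for private learning with SecAgg.** Counting bits limits the server's information to $O(nb)$, and group privacy limits it to $O(n^2\varepsilon^2)$. Neither bound sees the two constraints interact. The next theorem does, and it applies to every task.

**Theorem 5.4 (Information bound).** *Consider an $\varepsilon$-private protocol in which each client's expected charge is at most $b\ge1$ on every dataset. Let a finite random variable $V$ determine the data of a fixed set of $N$ clients, and let the other clients' data be fixed. Then*
$$I(V;\text{server's view})\le\frac1{16}+3N\varepsilon\sqrt{b\ln(Nb+16)}.$$

A single $b$-bit sum over all clients can thus be fully informative only if $b\lesssim n\varepsilon\sqrt b$, that is, $b\lesssim n^2\varepsilon^2$. This is the threshold found in [12]. For general protocols, the theorem yields a matching converse to Theorem 5.3.

**Theorem 5.5 (Lower bound).** *For every protocol as in Theorem 5.4, some distribution of linear losses has excess risk*
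$$\Omega\left(\min\left\{1,\ \sqrt{\frac d{\min(b,d)}}\left(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon\sqrt L}\right)\right\}\right).$$

Since the hard losses are linear, the same trade-off holds for smooth convex losses.

## 6 Comparison with a Trusted Server

A trusted server sees individual messages and may share a secret random string with each client. Only its broadcasts and its output must be private. Such a server can compress the Gaussian mechanism by channel simulation, as is done for mean estimation in [20]. Combining this idea with Lemma 5.2 gives the following.

**Proposition 6.1.** *If $d\ge1/\varepsilon^2$, a trusted server attains excess risk $\tilde O(\gamma)$ under $\frac12\varepsilon^2$-CDP with $O(n\varepsilon^2)$ expected bits per client.*

Theorem 5.5 also covers expected budgets. Whenever the target error is below a small constant, it shows that SecAgg needs $\tilde\Omega(d)$ bits for the same accuracy. For large models, SecAgg therefore multiplies the required upload by $\tilde\Omega(d/(n\varepsilon^2))$. By Theorem 5.3, the upload never needs to exceed $\tilde O(d)$.

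## 7 Conclusion

We have determined, up to logarithmic factors, the trade-off among privacy, total upload and accuracy for convex federated learning with SecAgg. General Lipschitz convex losses cost no more than linear ones, and central accuracy takes about one model's worth of bits per client.

The result is asymptotic, and we have not evaluated it experimentally. Our clients follow every broadcast in their phase and join many small sums, so downlink and setup costs would matter in a deployment. The lower bound uses concentrated DP and Definition 4.1. We do not know whether it extends to $(\varepsilon,\delta)$-DP, or to protocols that are private only when the server processes the sums faithfully. Nonconvex losses are not covered.

## References

1. N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. NeurIPS, 2018.
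2. H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
3. L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
4. R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
5. A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC, 2020.
6. N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.
7. K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
8. O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
9. M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
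10. C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.
11. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision, 2011.
12. W.-N. Chen, C. A. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. ICML, 2022.
13. W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. NeurIPS, 2023.
14. A. Cheu, M. Joseph, J. Mao, B. Peng. Shuffle private stochastic convex optimization. ICLR, 2022.
15. C. A. Choquette-Choo, A. Ganesh, A. Thakurta. Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches. ALT, 2025.
16. V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
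17. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
18. P. Kairouz, Z. Liu, T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. ICML, 2021.
19. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
20. Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS, 2024.
21. A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. ICLR, 2023.
22. S. Salgia, N. Pavlovic, Y. Chi, Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. AISTATS, 2025.
23. A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

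## A Proof of Theorem 5.3

Since $n_0\ge n/(2J)$ and $J=O(L)$,
$$r=O\left(L^2\gamma\sqrt{d/\min(b,d)}\right).\tag{1}$$
Excess risk never exceeds $2$, so the claim is immediate if $r\sqrt A>1/2$. Assume otherwise, so that $T\ge2$.

The hypotheses give $1/\varepsilon^2\le\beta\le d$. Also $T^2\le1/r^2\le n_0\beta/d\le n_0$. It follows that $K=O(L)$, that $k_\ell\le n_0$, and that
$$\frac{\beta2^\ell}{dT}\le\frac{k_\ell}{n_0}\le\frac{2\beta2^\ell}{dT}.\tag{2}$$
Each phase has fewer than $2Td$ calls, and each client belongs to at most one phase.

**Communication.** A client joins at most $4\beta H+4L=O(\beta L)$ calls, each of $\log_2q=O(L)$ bits. The total is at most $b$ when $C_3$ is large.

**Privacy.** Fix an admissible server, its coins, and two datasets differing in client $i$. Calls without $i$ have the same conditional law under both datasets.

Consider a level-$\ell$ call containing $i$. The instructions so far determine the client's two filtered values $v,v'$. The rounded integers differ by at most $Q|v|+Q|v'|+2$. Since $\sigma_\ell^2\ge1/d$, the noise scale $s=Q\sigma_\ell/\sqrt{k_\ell}$ is at least $e^{2L}$. Hence
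$$\frac2{Q\sigma_\ell}+10k_\ell e^{-\pi^2s^2}\le3e^{-2L}.$$

Apply Lemma 3.3 conditionally on all rounding coins. Averaging over those coins preserves the bound, by joint convexity of $e^{(\alpha-1)D_\alpha}$. Reducing modulo $q$ is post-processing. The call therefore has divergence at most
$$\frac{3\alpha}2\left(\frac{v^2}{\sigma_\ell^2}+\frac{v'^2}{\sigma_\ell^2}+9e^{-4L}\right).$$
Along every history, each of the first two terms sums to at most $\varepsilon^2/9$, because of the filter. The third sums to at most $18Td\,e^{-4L}\le\varepsilon^2/9$. Lemma 3.2(b) gives total divergence at most $\alpha\varepsilon^2/2$.

**Removing the safeguards.** The *ideal run* omits the filter, the modular reduction and the cap on calls. Couple it with the real run by using the same randomness. We show that, with probability $1-O(1/n)$, no safeguard would take effect in the ideal run. On that event the two runs agree.

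We use the following bound. For an adapted sequence $0\le X_t\le a$, with probability at least $1-e^{-4L}$,
$$\sum_tX_t\le2\sum_t\mathbb E[X_t\mid\text{past}]+4aL.\tag{3}$$
This follows from Markov's inequality, since $e^x\le1+2x$ on $[0,1]$ makes $\exp\big(\sum_t(X_t-2\mathbb E[X_t\mid\text{past}])/a\big)$ a supermartingale.

*The cap.* By (2), the probabilities of selecting a given client sum to at most $2\beta$ per level. Applying (3) with $a=1$ gives at most $4\beta H+4L$ calls.

*The filter.* A coordinate of a uniform unit vector exceeds $u$ in absolute value with probability at most $2e^{-du^2/2}$. Since $\|\Delta_{i,I}\|\le2$, each value satisfies $v^2\le48L/d$ except with probability $2e^{-6L}$.

For client $i$, apply (3) to the variables $\mathbf 1\{i\in C\}\min(v^2,48L/d)/\sigma_\ell^2$, revealing each $U$ before its cohorts. These variables are bounded by $a=48L\varepsilon^2/A$. By (2), their conditional means over the calls for window $I$ sum to at most
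$$\frac{k_\ell}{n_0}\frac{\|\Delta_{i,I}\|^2}{\sigma_\ell^2}\le\frac{2\varepsilon^2}A\|\Delta_{i,I}\|^2.$$
By Lemma 5.1, their total is then at most $(96K^2+192L^2)\varepsilon^2/A$. This is at most $\varepsilon^2/9$ when $C_1$ is large.

*The modulus.* Every unreduced sum has second moment $e^{O(L)}$. When $C_2$ is large, it falls outside $(-q/2,q/2]$ with probability at most $e^{-6L}$.

A union bound over clients and calls proves the claim. The excess risks of the two runs differ by $O(1/n)$, so it remains to analyze the ideal run.

**Optimization error.** Fix a phase, its losses and its regularizer. In the ideal run, $\xi_I$ has conditional mean zero. Rounding adds variance at most $k_\ell/(4Q^2)\le\sigma_\ell^2$ to each sum after division by $Q$. Therefore
$$\mathbb E\big[\|\xi_I\|^2\mid\text{past}\big]\le\frac1{k_\ell n_0}\sum_i\|\Delta_{i,I}\|^2+\frac{2d\sigma_\ell^2}{k_\ell^2}.$$
We multiply by $|I|^2$ and sum over $I$.

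For the first term, (2) gives $|I|^2/k_\ell\le dT^2/(n_0\beta)\le(Tr)^2\le1/A$. By Lemma 5.1, this term contributes at most $24K^2/A\le1$.

For the second term, the $T/2^\ell$ windows of level $\ell$ contribute at most
$$\frac{2d^3T^3\sigma_\ell^2}{2^\ell n_0^2\beta^2}\le2A\left(\frac{T^3d^2}{n_0^2\beta^2\varepsilon^2}+\frac{T^2d^2}{n_0^2\beta\varepsilon^2}\right)\le2A\big((Tr)^3+(Tr)^2\big)\le4.$$
The middle inequality uses $\beta\varepsilon^2\ge1$ through
$$\frac{d^2}{n_0^2\beta^2\varepsilon^2}=\frac d{n_0\varepsilon\sqrt\beta}\cdot\frac d{n_0\beta}\cdot\frac1{\varepsilon\sqrt\beta}\le r^3.$$
Thus $\sum_I|I|^2\,\mathbb E\|\xi_I\|^2\le1+4H\le K$, and Lemma 5.2 yields
$$\mathbb E\hat F(\bar x)-\min\hat F\le8K/T=\eta.\tag{4}$$

**Population risk.** This step is the localization argument of [16]. It uses only (4) and $\eta\ge1/\sqrt{n_0}$.

Let $\hat z_j$ be the exact minimizer in phase $j$, and let $\hat z_0$ minimize $F$. Strong convexity and (4) give
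$$\frac{\lambda_j}2\,\mathbb E\|z_j-\hat z_j\|^2\le\eta\qquad(j\ge1).$$
Replacing one loss in phase $j$ moves $\hat z_j$ by at most $2/(\lambda_jn_0)$. The expected gap between the population and empirical losses at $\hat z_j$ is at most the same quantity [8]. Comparing $\hat z_j$ with $\hat z_{j-1}$, which is independent of the phase-$j$ data, gives
$$\mathbb E\big[F(\hat z_j)-F(\hat z_{j-1})\big]\le\frac{\lambda_j}2\mathbb E\|\hat z_{j-1}-z_{j-1}\|^2+\frac2{\lambda_jn_0}\le2\eta+2^{1-j}\eta.$$
For $j=1$ the last step uses $\|\hat z_0\|\le1$.

Finally, $\mathbb E\|z_J-\hat z_J\|\le\sqrt{2\eta/\lambda_J}\le1/\sqrt n\le\eta$. Summing, the excess risk is at most $(2J+3)\eta$. Since $\eta\le16K\sqrt A\,r=O(L^2r)$, the theorem follows from (1). ∎

## B Proof of Theorem 5.4

Let $S$ be the set of $N$ clients. Let $D_V$ be the actual dataset, and let $D_0$ be the dataset in which all clients in $S$ hold a fixed default value.

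The server's coins $\omega$ and a transcript of sums $\tau$ determine all instructions. Number the calls whose cohorts meet $S$ as $t=1,\dots,R$. Let $s_t\in G_t$ be the sum recorded for call $t$, and let $p_t(\cdot\mid D)$ be the law of the sum when that instruction is executed on $D$.

**A capped potential.** Put $\pi_t=(t+16)^{-2}$ and $c_t=\ln(|G_t|/\pi_t)$. For fixed $(\omega,\tau)$, define
$$\Phi(D)=\sum_{t=1}^R\min\left\{\ln\frac1{p_t(s_t\mid D)},\ c_t\right\}.$$
Let $\kappa_i$ be the sum of $c_t$ over the calls containing client $i$. We claim that if $D,D'$ differ only in client $i\in S$, then
$$\Phi(D')\le\Phi(D)+\varepsilon\sqrt{2\kappa_i}+\varepsilon^2/2.\tag{5}$$

A term of $\Phi$ can increase only if its call contains $i$ and the term is below its cap at $D$. Let $\mathcal T$ be the set of these calls.

Consider the admissible server that feeds $(\omega,\tau)$ to the protocol, whatever it actually receives. Its instructions are fixed and the encoders use fresh coins, so the sums it receives are independent. Let $E$ be the event that they equal $s_t$ for every $t\in\mathcal T$. Under $D$, this event has probability $e^{-u}$, where
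$$u=\sum_{t\in\mathcal T}\ln\frac1{p_t(s_t\mid D)}\le\kappa_i.$$
Privacy for this server and Lemma 3.2(a) give
$$\sum_{t\in\mathcal T}\ln\frac1{p_t(s_t\mid D')}\le u+\varepsilon\sqrt{2\kappa_i}+\varepsilon^2/2,$$
which proves (5).

**A reference distribution.** Define a law $P_0$ on transcripts, given $\omega$, as follows. Draw the sum for the $t$-th call meeting $S$ from
$$(1-\pi_t)\,p_t(\cdot\mid D_0)+\pi_t\,\mathrm{Unif}(G_t).$$
Draw all other sums from their true laws. This law does not depend on $V$.

Bound each mixture below by the larger of its two components, and use $\prod_{t\ge1}(1-\pi_t)=16/17$. Together with $\sum_t\ln(1/p_t(s_t\mid D_V))\ge\Phi(D_V)$, this gives
$$\ln\frac{P(\tau\mid\omega,D_V)}{P_0(\tau\mid\omega)}\le\frac1{16}+\Phi(D_0)-\Phi(D_V)\le\frac1{16}+\frac{N\varepsilon^2}2+\varepsilon\sum_{i\in S}\sqrt{2\kappa_i}.$$
The last step applies (5) once for each client in $S$. The expectation of the left side is at least $I(V;\omega,\tau)$.

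**Using the budget.** Let $b_i$ be client $i$'s charge along the transcript, and put $B=\sum_{i\in S}b_i$. Every call costs at least one bit. Hence $R\le B$ and $\kappa_i\le3b_i\ln(B+16)$. Since $\mathbb EB\le Nb$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\sum_{i\in S}\sqrt{2\kappa_i}\le\mathbb E\sqrt{6NB\ln(B+16)}\le N\sqrt{6b\ln(Nb+16)}.$$
The theorem follows because $\varepsilon\le1\le b$ and $\sqrt6+\frac12\le3$. ∎

## C Proof of Theorem 5.5

**The privacy term.** Let $V$ be uniform on $\{\pm1/\sqrt d\}^d$. Given $V$, each client independently holds the loss $-\langle V,x\rangle$ with probability $p$, and the zero loss otherwise. The excess risk, averaged over $V$, is $p(1-\mathbb E\langle V,\hat x\rangle)$.

For fixed $x\in\mathbb B$, we have $\mathbb Ee^{\lambda\langle V,x\rangle}\le e^{\lambda^2/(2d)}$. The Donsker–Varadhan inequality then gives
$$\mathbb E\langle V,\hat x\rangle\le\sqrt{2I(V;\hat x)/d}.$$
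So the excess risk is at least $p/2$ whenever $I(V;\hat x)\le d/8$.

Let $S$ be the set of clients with a nonzero loss. It is independent of $V$, so $I(V;\hat x)\le I(V;\text{view}\mid S)$. Theorem 5.4 bounds this by
$$\frac1{16}+3pn\varepsilon\sqrt{b\ln(nb+16)}.$$
For $b\le d$, we may therefore take
$$p=\min\left\{1,\ \frac d{48n\varepsilon\sqrt{b\ln(nb+16)}}\right\},$$
where $\ln(nb+16)=O(L)$.

For $b>d$, group privacy bounds the information by $\mathbb E|S|^2\varepsilon^2/2\le(p^2n^2+pn)\varepsilon^2/2$. This is at most $d/8$ for $p=\min\{1,\sqrt d/(8n\varepsilon)\}$.

**The statistical term.** We include the Fisher information argument of [3] in the form needed here. Put $b'=\min(b,d)$ and $\delta=\frac14\min\{1,\sqrt{d/(nb')}\}$. Draw $\theta$ uniformly from $[-\delta,\delta]^d$. Given $\theta$, let the $X_i\in\{\pm1\}^d$ be independent, with independent coordinates and mean $\theta$. Set $f_i(x)=-\langle X_i,x\rangle/\sqrt d$.

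Reveal the server's coins and then all individual messages, one at a time. Call this record $\Pi$, and fix $\theta$. Given any prefix of $\Pi$, the $X_i$ are independent, and the next message changes only its sender's conditional law.

The score of $\Pi$ with respect to $\theta$ is $Z=\sum_iZ_i$, where
$$Z_{ij}=\frac{\mathbb E_\theta[X_{ij}\mid\Pi]-\theta_j}{1-\theta_j^2}.$$
The $Z_i$ are final values of mean-zero martingales that never move at the same step, so they are orthogonal. Pinsker's inequality in each coordinate, followed by the chain rule, gives
$$\mathbb E_\theta\|Z_i\|^2\le\frac{32}9I_\theta(X_i;\Pi)\le\frac{32\ln2}9\,b'\le3b'.$$

Integration by parts gives $\mathbb E[\theta_j\varphi(\theta)]=\frac12\mathbb E[(\delta^2-\theta_j^2)\partial_j\varphi(\theta)]$. Take $\varphi(\theta)=\mathbb E_\theta\hat x_j$ and sum over $j$ to get
$$\mathbb E\langle\theta,\hat x\rangle\le\frac{\delta^2}2\mathbb E\|Z\|\le\frac{\delta^2}2\sqrt{3nb'}\le\frac{\delta\sqrt d}4.$$
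On the other hand, $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=\delta\sqrt d/2$. The average excess risk $\mathbb E[\|\theta\|-\langle\theta,\hat x\rangle]/\sqrt d$ is therefore at least $\delta/4$.

Taking the larger of the privacy and statistical bounds proves the theorem. ∎

## D Proof of Proposition 6.1

We use the following consequence of the Poisson functional representation [19]. Fix a reference law $P'$. Using shared randomness, a sender who knows $P$ can give the receiver an exact sample from $P$ with $O(1+D_{\rm KL}(P\|P'))$ expected bits.

Use the groups of Section 5. If $n_0\varepsilon/\sqrt d<2$, output $0$. Otherwise let $T$ be the largest power of two not exceeding $n_0\varepsilon/\sqrt d$.

At step $t$ of Algorithm 1, client $i$ conveys a sample from $\mathcal N(y_{i,t-1},s^2I_d)$, where $s^2=4T/(n_0\varepsilon^2)$. The reference law is $\mathcal N(0,s^2I_d)$. The expected total upload is
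$$O(T+T/s^2)=O(n\varepsilon^2),$$
because $d\ge1/\varepsilon^2$ implies $T\le n_0\varepsilon^2$.

The server takes $g_t$ to be the average of these samples. This is the Gaussian mechanism with sensitivity $2/n_0$ and variance $4T/(n_0\varepsilon)^2$. Its $T$-fold composition is $\frac12\varepsilon^2$-CDP.

Lemma 5.2 applies with the noise assigned to the level-$0$ windows and $\xi_I=0$ elsewhere. The expected optimization error is at most $7K/T+Td/(n_0\varepsilon)^2$. Let $\eta$ be this quantity plus $1/\sqrt{n_0}$, so that $\eta=\tilde O(\gamma)$. The population risk argument of Appendix A finishes the proof. ∎

## E Proofs of Lemmas

### E.1 Proof of Lemma 3.2

(a) Hölder's inequality gives $P(E)\le\big(e^{D_\alpha(P\|P')}P'(E)\big)^{(\alpha-1)/\alpha}$. Hence
$$\ln\frac1{P'(E)}\le u+\frac{\varepsilon^2}2+\frac u{\alpha-1}+\frac{(\alpha-1)\varepsilon^2}2.$$
Take the infimum over $\alpha>1$.

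(b) Under $P'$, the product $\prod_t(dP_t/dP'_t)^\alpha e^{-(\alpha-1)D_\alpha(P_t\|P'_t)}$ is a martingale with mean one. Therefore $\mathbb E_{P'}(dP/dP')^\alpha\le e^{(\alpha-1)c}$. ∎

### E.2 Proof of Lemma 3.4

First-order optimality of $z_t$ gives
$$h_t(z_t)-h_t(u)\le w_t\sum_\ell2^{-\ell}\langle z_t-z_t^{[\ell]},u-z_t\rangle=\frac{w_t}2\left(\sum_\ell e_{\ell,t}-m_t(z)\right),$$
where
$$e_{\ell,t}=2^{-\ell}\left(\|z_t^{[\ell]}-u\|^2-\|z_t-u\|^2\right).$$

Fix $\ell$ and a starting time $s$. We claim that $\sum_{t\ge s}e_{\ell,t}\le8$. The positive terms from the window containing $s$ and from the next window total at most $4$ each. In every later window, Jensen's inequality bounds the positive terms by the negative terms of the preceding window, which lies entirely within the sum. This proves the claim.

With $w_0=0$, summation by parts now gives
$$\sum_tw_te_{\ell,t}=\sum_s(w_s-w_{s-1})\sum_{t\ge s}e_{\ell,t}\le8w_T.$$
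Summing over the $H+1$ levels and dividing by two gives $Kw_T$. ∎

### E.3 Proof of Lemma 5.1

Drop the client index. Put $h_t=f^*-\langle2x_t-x_{t-1},\cdot\rangle$, $M=\sum_tm_t(y)$ and $W=w_{T+1}=e^{M/(16K)}$.

Since $m_t\le16K$, we have $w_{t+1}-w_t\le w_tm_t/(8K)$. Thus $\sum_tw_tm_t\ge8K(W-1)$. Also $\sum_tw_tm_t\ge M$, because $w_t\ge1$. Use each of these bounds on half of the negative term in Lemma 3.4. For every $u\in\mathbb B$, this gives
$$\sum_t\big(h_t(y_t)-h_t(u)\big)\le KW-2K(W-1)-\frac M4=2K-KW-\frac M4.\tag{6}$$

The function $f^*$ is 1-Lipschitz, so $h_t$ is 4-Lipschitz. For $u=0$, the left side of (6) is therefore at least $-4T$. It follows that $W\le2+4T/K\le2T$, and so
$$M\le16K\ln(2T)\le4K^2.$$

For a window $I$ of level $\ell$ and every $t\in I$,
$$\|\Delta_I\|^2\le2\|y_t-y_t^{[\ell]}\|^2+2\|y_t-y_t^{[\ell+1]}\|^2.$$
Averaging over $t\in I$ and summing over $I$ gives $\sum_I\|\Delta_I\|^2\le2M+4M\le24K^2$. ∎

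### E.4 Proof of Lemma 5.2

Each $f_i$ extends to a convex 1-Lipschitz function on $\mathbb R^d$, so it has a subgradient $u_i\in\mathbb B$ at $\bar x$. Let $\bar u$ and $\bar y_t$ denote averages over clients. Write $\phi(y)=\frac1{n_0}\sum_if_i^*(y_i)$ and $\delta_t=x_t-x_{t-1}$.

Fenchel's equality at $\bar x$, Fenchel's inequality at $x^*$, and convexity of $\psi$ give
$$T\big(\hat F(\bar x)-\hat F(x^*)\big)\le\sum_t\Big[\phi(y_t)-\phi(u)+\langle x_t,\bar u\rangle-\langle x^*,\bar y_t\rangle+\psi(x_t)-\psi(x^*)\Big].$$
Since $g_t=\bar y_{t-1}+\sum_{I\ni t}\xi_I$, the right side equals $E_1+E_2+E_3+E_4$, where
$$\begin{aligned}
E_1&=\sum_t\big[\phi(y_t)-\phi(u)-\langle x_t+\delta_t,\bar y_t-\bar u\rangle\big],\\
E_2&=\sum_t\big[\langle g_t,x_t-x^*\rangle+\psi(x_t)-\psi(x^*)\big],\\
E_3&=\sum_t\big[\langle x_t-x^*,\bar y_t-\bar y_{t-1}\rangle+\langle\delta_t,\bar y_t-\bar u\rangle\big],\\
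E_4&=-\sum_I\sum_{t\in I}\langle\xi_I,x_t-x^*\rangle .
\end{aligned}$$
Let $M_x=\sum_tm_t(x)$ and $M_y=\frac1{n_0}\sum_i\sum_tm_t(y_i)$.

**The clients and the server.** Averaging (6) over clients gives $E_1\le2K-M_y/4$. Lemma 3.4 with weight $4$ gives $E_2\le4K-2M_x$.

**The coupling term.** Put $\Gamma_t=\langle x_t-x^*,\bar y_t-\bar u\rangle$. The $t$-th term of $E_3$ equals $\Gamma_t-\Gamma_{t-1}+\langle\delta_t,\bar y_t-\bar y_{t-1}\rangle$. We have $\Gamma_T-\Gamma_0\le5$ and
$$\langle\delta_t,\bar y_t-\bar y_{t-1}\rangle\le\|\delta_t\|^2+\tfrac14\|\bar y_t-\bar y_{t-1}\|^2.$$
The two squared norms are bounded by the level-$0$ parts of the movements. Hence $E_3\le5+M_x+M_y/4$.

**The estimation errors.** For $t\in I$,
$$-\langle\xi_I,x_t-x_I\rangle\le\frac{\|x_t-x_I\|^2}{|I|}+\frac{|I|}4\|\xi_I\|^2.$$
Summing gives
$$E_4\le M_x+\frac14\sum_I|I|^2\|\xi_I\|^2-\sum_I|I|\langle\xi_I,x_I-x^*\rangle.$$

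When the four bounds are added, $M_x$ and $M_y$ cancel. The remaining constant is $6K+5\le7K$. ∎
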